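# Performance Metric Elicitation at the Precision of the Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a performance metric be recovered from a practitioner who may misjudge any two classifiers whose scores differ by less than $\epsilon_\Omega$? Hiranandani, Boodaghians, Mehta and Koyejo recover a linear binary metric with error $O(\epsilon+\sqrt{\epsilon_\Omega})$ from $O(\log\frac1\epsilon)$ comparisons, under density assumptions. We show that $O(\log\frac1\epsilon)$ comparisons suffice for the quasiconcave metrics in any finite-dimensional function space, and for quasiconcave ratios with bounded denominators. This holds for every data distribution and any number of classes. For any fixed $\gamma>0$, the elicited metric misranks only classifiers whose scores differ by at most $2(1+\gamma)\max\{\epsilon,\epsilon_\Omega\}$. The constant 2 is optimal, and $\epsilon_\Omega$ need not be known. For linear binary metrics we also determine the minimax noise term exactly.

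## 1 Introduction

A classifier is only as useful as the metric it was chosen to optimize, and practitioners can rarely write that metric down. They can compare two classifiers, but their judgment is unreliable when the two are close.

**Metric Elicitation:** Hiranandani et al. [1] model the practitioner as an oracle that may err whenever two scores differ by less than $\epsilon_\Omega$. Their main result (Theorem 2 of [1]) concerns a linear binary metric with unit weight vector $\mathbf m^*$. Suppose the conditional class probability has density between $k_0$ and $k_1$ near the optimal threshold. Then $O(\log\frac1\epsilon)$ queries give

$$\|\mathbf m^*-\hat{\mathbf m}\|_\infty\le\sqrt2\,\epsilon+\frac2{k_0}\sqrt{2k_1\epsilon_\Omega}.\tag{1}$$

Later work treats multiclass linear metrics [2], fairness metrics [3] and quadratic metrics [4]. Each class has its own procedure and regularity conditions. The noise term is of order $\epsilon_\Omega^{1/2}$ in the first case and $\epsilon_\Omega^{1/4}$ in the other two.

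These procedures locate the maximizer of the metric on a curved boundary. Scores are flat to first order near a maximizer, which is the source of the square root. We instead compare classifiers that are far apart but that the remaining candidate metrics regard, on balance, as tied.

**Example:** Let $\mathbb P(Y=1\mid X)$ be uniform on $[0,1]$ and let $\epsilon_\Omega=10^{-3}$. The noise term in (1) is about $0.089$. Ours, measured as an angle, is about $0.0028$, and no algorithm can guarantee less.

We prove the following.

- For linear binary metrics, the minimax angular error is exactly $\arcsin(\epsilon_\Omega/w)$, where $w$ is the width of the set of confusion matrices and $\epsilon_\Omega<w/\sqrt2$. With $T$ queries we come within $\pi2^{-T}$ of it, without a density assumption (Theorem 1).
- Our main result covers linear, linear-fractional, quadratic, fairness and quasiconcave polynomial metrics at once. It uses $O(\log\frac1\epsilon)$ queries and has ranking error at most $2(1+\gamma)\max\{\epsilon,\epsilon_\Omega\}$ (Theorem 2).
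- In a function space of dimension $d$, at most $6d\ln\frac1\epsilon$ queries give ranking error $18d\max\{\epsilon,\epsilon_\Omega\}$ (Theorem 3). For the coefficients of a quadratic metric, this lowers the noise term from $\epsilon_\Omega^{1/4}$ to $\epsilon_\Omega$ (Corollary 2).
- The constant 2 and the logarithmic query count are optimal. Neither quasiconcavity nor the bound on denominators can be dropped (Proposition 2).

All proofs are in Appendix A.

## 2 Background

In binary classification, let $\eta(X)=\mathbb P(Y=1\mid X)$ and $\zeta=\mathbb P(Y=1)$. The confusion matrix of a randomized classifier is determined by its true positive and true negative probabilities $(TP,TN)$. The set $\mathcal C$ of these pairs is compact, convex and symmetric about $o=(\frac\zeta2,\frac{1-\zeta}2)$ [1, Proposition 2]. With several classes or groups, the confusion matrices again form a compact convex set.

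Unless a statement is explicitly about binary classification, $\mathcal C$ is **any nonempty compact convex subset of $\mathbb R^q$**. We write $x,y,z$ for its points and $[a,b]$ for a segment. For a function $\phi$ on $\mathcal C$, put

$$\phi[x,y]=\phi(x)-\phi(y).$$

### 2.1 Types of Performance Metrics

Larger scores are better. A metric is *quasiconcave* if $\phi(z)\ge\min\{\phi(x),\phi(y)\}$ whenever $z$ lies on the segment from $x$ to $y$.

**Definition 1.** A *$(d,\kappa)$-family* is a nonempty set $\Phi$ of quasiconcave functions $\mathcal C\to[0,1]$ with two properties.

1. There is a linear space $\mathcal F$ of continuous functions on $\mathcal C$, of dimension at most $d$, such that every $\phi\in\Phi$ equals $P/Q$ for some $P,Q\in\mathcal F$ with $1\le Q\le\kappa$.
2. $\Phi$ is closed under uniform limits and under multiplication by scalars in $[0,1]$.

The set of all quasiconcave $[0,1]$-valued functions of the form in property 1 satisfies property 2. The range $[0,1]$ is a normalization, since rescaling a metric rescales the noise and the error alike.

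**Example 1.** Linear performance metrics (LPMs) form a $(q+1,1)$-family. Linear-fractional metrics (LFPMs) whose denominators vary by a factor of at most $\kappa$ form a $(q+1,\kappa)$-family. One can take $\kappa=1+1/(\beta^2\zeta)$ for $F_\beta$, and $\kappa=1/\zeta$ for the Jaccard coefficient $JAC$.

**Example 2.** The following are families with $\kappa=1$:

- the concave quadratic metrics of [4];
- the quasiconcave polynomials of any fixed degree;
- linear metrics penalized by weighted absolute differences between group rates, as in [3].

### 2.2 Problem Setup

We use the noise model of [1].

**Definition 2.** A *query* is a pair $(x,y)\in\mathcal C^2$. An oracle with metric $\phi^*$ and noise $\epsilon_\Omega\ge0$ names one of the two as the *winner*. If the scores differ, and differ by at least $\epsilon_\Omega$, the higher score wins. Otherwise the answer is arbitrary and may depend on the history.

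In particular, every answer satisfies

$$\phi^*[\text{loser},\text{winner}]\le\epsilon_\Omega.\tag{2}$$

Comparisons do not always determine the coefficients of a nonlinear metric. For instance, $F_1=2\,JAC/(1+JAC)$, so noiseless oracles for $F_1$ and $JAC$ answer identically. Both metrics satisfy Assumption 2 of [1], and they are not proportional. Recovering an LFPM up to a constant factor, as proposed there, is therefore impossible in general. We use the following loss, which is the sorting error of [5].

**Definition 3.** The *ranking error* of $\hat\phi$ is

$$\operatorname{err}(\hat\phi)=\sup\{\phi^*[x,y]:\ x,y\in\mathcal C,\ \hat\phi(x)\le\hat\phi(y)\}.$$

If $\operatorname{err}(\hat\phi)\le\delta$, then a maximizer of $\hat\phi$ over any set of classifiers is $\delta$-optimal in that set. Moreover, $\|g\circ\hat\phi-\phi^*\|_\infty\le\delta/2$ for the nondecreasing function $g(t)=\sup\{\phi^*(x):\hat\phi(x)\le t\}-\delta/2$. So a small ranking error means uniform recovery up to a monotone change of scale.

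## 3 Confusion Matrices and Consistent Metrics

### 3.1 Chords of the Binary Confusion Set

Put $\mathbf m_\theta=(\cos\theta,\sin\theta)$ and $\mathcal D=\mathcal C-\mathcal C=2(\mathcal C-o)$. Let $\rho(\theta)$ be the largest number for which

$$v_\theta=\rho(\theta)(-\sin\theta,\cos\theta)$$

lies in $\mathcal D$. Then $o\pm v_\theta/2$ are the ends of a longest chord of $\mathcal C$ on which the metric $\mathbf m_\theta$ is constant. Let $w=\min_\theta\rho(\theta)$.

**Proposition 1.** *The set $\mathcal D$ contains the disc of radius $w$ about the origin, and*

$$w=\min_\theta\mathbb E\big|\eta(X)\cos\theta-(1-\eta(X))\sin\theta\big|.$$

*In particular, $w>0$ unless $\eta(X)$ is almost surely constant.*

### 3.2 Consistent Metrics and Their Centers

Fix a $(d,\kappa)$-family $\Phi$ containing $\phi^*$ and a tolerance $\epsilon\in(0,\frac12]$. Put $\bar\epsilon=\max\{\epsilon,\epsilon_\Omega\}$. At any moment of the interaction, define

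$$V=\{\phi\in\Phi:\ \phi[\text{loser},\text{winner}]\le\epsilon\text{ for every past query}\},\qquad A(x,y)=\max_{\phi\in V}\phi[x,y].$$

Both are updated after every answer, and both can only decrease. Neither involves $\epsilon_\Omega$.

**Lemma 1.** *At all times, $V$ is compact and contains $\epsilon\Phi$ and $(\epsilon/\bar\epsilon)\phi^*$. The function $A$ is continuous and nonnegative.*

This is why the noise level need not be known. A noisier oracle looks like a more precise oracle whose metric has been scaled down.

**Definition 4.** Let $K\ge1$. A continuous $f:\mathcal C\to\mathbb R$ is a *$K$-center* of $V$ if

$$f(x)\le f(y)\quad\Longrightarrow\quad A(x,y)\le K\,A(y,x).$$

**Lemma 2.** *The set $V$ always has a $d^2\kappa^2$-center. If $\kappa=1$, the centroid of $\operatorname{conv}V$ is a $d$-center.*

## 4 Algorithms

**Algorithm 1.** *Bisection with longest chords.* The input is a number of queries $T\ge1$.

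1. Set $[\theta_a,\theta_b]=[0,2\pi]$.
2. Repeat $T$ times: let $\theta=(\theta_a+\theta_b)/2$ and query $(o+v_\theta/2,\ o-v_\theta/2)$. If the first point wins, set $\theta_a=\theta$. Otherwise set $\theta_b=\theta$.
3. Output $\hat{\mathbf m}=\mathbf m_{(\theta_a+\theta_b)/2}$.

Each query compares a classifier on the boundary of $\mathcal C$ with the classifier that makes the opposite predictions.

**Algorithm 2.** *Coarse elicitation.* The inputs are $\epsilon$ and a rule for choosing $K$-centers. Put $\Delta=6K\epsilon$.

1. Begin a new *round*. Let $f$ be a $K$-center of $V$.
2. If some pair has $f(x)=f(y)$ and $A(x,y)\ge\Delta$, query it and go to step 1.
3. Let $a$ minimize $f$ and let $b$ maximize $f$.
4. If $A(x,b)<\Delta$ for all $x\in[a,b]$, output $f$ and stop.
5. Let $x$ be the point of $[a,b]$ nearest to $b$ with $A(x,b)\ge\Delta$. Query $(x,b)$. If $x$ wins, go to step 1. Otherwise go to step 4.

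Step 2 makes every consistent metric nearly constant on the level sets of $f$. Steps 4 and 5 check that these level sets are in the right order.

**Lemma 3.** *Put $L=18K$. Once Algorithm 2 has output $f$,*

$$f(x)\le f(y)\quad\Longrightarrow\quad A(x,y)\le L\epsilon.\tag{3}$$

The last algorithm removes the factor $L$. Fix $\gamma\in(0,1]$, put $\epsilon'=(1+\gamma)\epsilon$, and keep $f$ fixed. We use three terms.

- A pair $(x,y)$ is *contested* if $A(x,y)\ge\epsilon'$ and $A(y,x)\ge\epsilon'$.
- A contested pair is *balanced* if each of these two numbers is at most $L$ times the other.
- A *peak triple* $(\phi,x,y)$ consists of $\phi\in V$ and a contested pair $(x,y)$ such that $x$ maximizes $\phi$ over $\mathcal C$, $\phi[x,y]\ge\epsilon'$, and $f(x)\le f(y)$.

**Algorithm 3.** *Refinement.* Continue from the final state of Algorithm 2. While a contested pair exists, do the following.

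1. If there is a balanced pair, query it.
2. Otherwise choose a peak triple $(\phi,x,y)$ with $f(x)$ as large as possible, and query $(x,y)$.

**Lemma 4.** *Whenever step 2 of Algorithm 3 is reached, the required triple exists.*

## 5 Metric Elicitation

### 5.1 Eliciting Binary LPMs

We run Algorithm 1 and report $\hat{\mathbf m}$.

### 5.2 Eliciting General Metrics

The *full procedure* runs Algorithm 2 with $K=d^2\kappa^2$ and then Algorithm 3. At the end no pair is contested. So, with $r=\max\{\epsilon'-A,0\}$, the function

$$\psi(x,z)=\frac{r(z,x)}{r(z,x)+r(x,z)}$$

is well defined and continuous. It predicts whether $x$ beats $z$. Let $\mu$ be the uniform distribution on $\mathcal C$ within its affine hull. The elicited metric is

$$\hat\phi(x)=\int\psi(x,z)\,d\mu(z).\tag{4}$$

This is the score of $x$ in a simulated round-robin tournament, and it requires no further queries.

When $\kappa=1$, the *short procedure* runs only Algorithm 2, with centroids and $K=d$, and reports $f$.

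## 6 Guarantees

We begin with the setting of (1), where $\phi^*(x)=\langle\mathbf m^*,x\rangle$ and $\mathbf m^*=\mathbf m_{\theta^*}$. The angle between two unit vectors is an upper bound on their $\ell_\infty$ distance.

**Theorem 1.** *Consider any binary problem with $\epsilon_\Omega<w/\sqrt2$. Put $\alpha(\theta)=\arcsin(\epsilon_\Omega/\rho(\theta))$ and $\alpha=\arcsin(\epsilon_\Omega/w)$.*

*(i) If $[\theta_a,\theta_b]$ is the final interval of Algorithm 1, then*

$$\angle(\hat{\mathbf m},\mathbf m^*)\le\pi2^{-T}+\max\{\alpha(\theta_a),\alpha(\theta_b)\}\le\pi2^{-T}+\alpha.$$

*(ii) Fix any $\theta$ and $0\le\beta<\alpha(\theta)$. Every algorithm, even a randomized one with unlimited queries, has worst-case expected angular error at least $\beta$ over the two metrics $\mathbf m_{\theta\pm\beta}$. Also, every deterministic algorithm with $T$ queries has angular error at least $\pi2^{-T}$ for some LPM.*

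Since $\alpha=\max_\theta\alpha(\theta)$, each of the terms $\pi2^{-T}$ and $\alpha$ is optimal, including its constant.

**Remark 1.** Chord queries also recover (1) at every positive noise level. Let $\theta^*\in[0,\frac\pi2]$ and $\delta_\theta=\sin\theta/(\cos\theta+\sin\theta)$. Assumption 4 of [1] says that both probabilities $\mathbb P(0\le\pm(\eta(X)-\delta_{\theta^*})\le u)$ lie in $[k_0u,k_1u]$ for $0<u\le\frac2{k_0}\sqrt{k_1\epsilon_\Omega}$. Under this assumption, Algorithm 1 started from $[0,\frac\pi2]$ has angular error at most $2^{-T}+\frac2{k_0}\sqrt{2k_1\epsilon_\Omega}$.

For general families, the query count rests on one lemma. Call a sequence $(\phi_t,x_t,y_t)$ in $\Phi\times\mathcal C^2$ an *$L$-ladder* if, for every $t$,

$$a_t:=\phi_t[x_t,y_t]\ge\epsilon'\qquad\text{and}\qquad-La_t\le\phi_s[x_t,y_t]\le\epsilon\quad\text{for all }s>t.$$

**Lemma 5.** *For $L\ge1$, every $L$-ladder has length at most*

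$$d^2\,(21\kappa/\gamma)^d\,(11L/\gamma)^{d^2/2}\,\ln(\kappa^2/\epsilon).$$

The queries of the full procedure split into four ladders. This gives our main result.

**Theorem 2.** *Let $\Phi$ be a $(d,\kappa)$-family on any compact convex set, let $\gamma\in(0,1]$, and let $\epsilon\in(0,\frac12]$. For every $\phi^*\in\Phi$ and every $\epsilon_\Omega\ge0$, the full procedure stops after at most $(2d\kappa/\gamma)^{O(d^2)}\log\frac1\epsilon$ queries, and*

$$\operatorname{err}(\hat\phi)\le2(1+\gamma)\max\{\epsilon,\epsilon_\Omega\}.$$

*Moreover, $\psi(x,y)=1$ and $\psi(y,x)=0$ whenever $\phi^*[x,y]\ge(1+\gamma)\max\{\epsilon,\epsilon_\Omega\}$.*

The error bound depends on neither the family nor the distribution. When $\epsilon\le\epsilon_\Omega$, the second statement says that $\psi$ is itself an oracle with noise $(1+\gamma)\epsilon_\Omega$.

The constant in the query count grows quickly with $d$. The short procedure makes it linear in $d$, at the cost of a factor of order $d$ in the error.

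**Theorem 3.** *For a $(d,1)$-family, the short procedure makes at most $6d\ln\frac1\epsilon$ queries. Its output lies in $\operatorname{conv}\Phi$ and satisfies $\operatorname{err}(f)\le18d\max\{\epsilon,\epsilon_\Omega\}$.*

The score (4) need not belong to $\Phi$. For LFPMs and quadratic metrics we can also return a metric of the original form.

**Corollary 1.** *Let $\Phi$ be the LFPM family of Example 1. After the full procedure, let $\phi_0\in V$ have the largest range $\max\phi_0-\min\phi_0$. Then the LFPM $\phi_0$ satisfies $\operatorname{err}(\phi_0)\le(1+2\kappa^2)(1+\gamma)\bar\epsilon$.*

**Corollary 2.** *Let $\mathcal C$ have nonempty interior, and let $\Phi$ be the family of concave quadratic metrics. Write $c(\phi)$ for the vector of linear and quadratic coefficients of $\phi$, scaled to unit length. Suppose the gradients of $\phi^*$ are not all parallel. For all sufficiently small $\bar\epsilon$, the short procedure uses $O(q^2\log\frac1\epsilon)$ queries and gives*

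$$\|c(f)-c(\phi^*)\|_2\le B\,(\epsilon+\epsilon_\Omega),$$

*where $B$ depends only on $\mathcal C$ and $\phi^*$.*

Some condition on the gradients is needed, because a strictly increasing function of a linear form ranks classifiers as that form does.

We next show that Theorem 2 is sharp in several respects.

**Proposition 2.** *In (i), (iii) and (iv), consider any binary problem with $w>0$. In (ii)–(iv), algorithms are deterministic.*

*(i) There is a $(4,1)$-family such that, for $0<s<\epsilon_\Omega\le\frac12$, no algorithm guarantees ranking error below $2s$ with probability above $\frac23$, whatever its number of queries.*

*(ii) If $\mathcal C\subset\mathbb R^q$ has nonempty interior, guaranteeing ranking error $\delta$ for LPMs requires $(q-1)\log_2\frac1\delta-O_{\mathcal C}(1)$ queries, even without noise.*

*(iii) For cubic polynomials with values in $[0,1]$ that need not be quasiconcave, guaranteeing ranking error $\delta$ requires $\Omega(\delta^{-1/3})$ queries, even without noise.*

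*(iv) Let $\mathcal C$ be strictly convex and $0<\epsilon_\Omega<1$. For every $T$ there is a $\kappa$ such that $T$ queries cannot guarantee ranking error $1-\epsilon_\Omega$ on the LFPM family with parameter $\kappa$.*

Finally, consider finite samples. Theorems 2 and 3 apply directly to the convex hull of the empirical confusion matrices of any set of classifiers, with $\Phi$ a family on that hull. Suppose the oracle judges population matrices, and the empirical and population scores of every mixture differ by at most $\xi$. Then (2) holds on the empirical set with noise $\epsilon_\Omega+2\xi$. Measuring the ranking error with population scores adds at most another $2\xi$. No estimate of $\eta$ is needed.

## 7 Related Work

The closest work is [1] and its successors. For multiclass LPMs, [2] searches a ball of radius $\varrho$ inside $\mathcal C$ and obtains error $O(\sqrt q(\epsilon+\sqrt{\epsilon_\Omega/\varrho}))$. This routine underlies [3] and [4]. In fixed dimension, the quadratic guarantee of [4] is $O(\epsilon+\sqrt{\varrho+\epsilon_\Omega/\varrho})$, where $\varrho$ is a tunable radius. Its noise term is thus of order $\epsilon_\Omega^{1/4}$ at best.

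Linear utilities have also been elicited from comparisons in [6, 7, 8]. On a ball, an error linear in the noise can already be extracted from the bisection analysis in [9]. The contribution of Theorem 1 is the exact constant for every distribution. Univariate nonlinear utilities with error-free answers are treated in [10]. We know of no earlier logarithmic query bound for general quasiconcave families.

Several of our tools are borrowed. Asking balanced questions through the center of the consistent set is the idea of polyhedral conjoint analysis [11], and centroid cuts are analyzed for a related search problem in [12]. The function $A$ is the pairwise maximum regret of [13]. Lemma 2 uses a barycentric spanner [14], together with a skew-symmetric representation of ratios as in [15]. Ladders are a one-sided relative of eluder sequences [16]. Ajtai et al. [5] showed that, on a finite set, a round-robin tournament has error at most twice the noise, and that a three-cycle makes this optimal. The score (4) and Proposition 2(i) adapt those two arguments. What is new is that the tournament on all of $\mathcal C$ can be simulated from logarithmically many real comparisons.

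## 8 Conclusion

Logarithmically many comparisons determine a quasiconcave metric from a $(d,\kappa)$-family nearly as precisely as the oracle can judge it. Our results concern queries, and we make no claim about the running time of Algorithms 2 and 3. We also do not determine the best dependence on $d$, $\kappa$ and $\gamma$ in the query count of Theorem 2.

## References

[1] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Performance metric elicitation from pairwise classifier comparisons. AISTATS 2019. arXiv:1806.01827.

[2] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Multiclass performance metric elicitation. NeurIPS 2019.

[3] G. Hiranandani, H. Narasimhan, O. Koyejo. Fair performance metric elicitation. NeurIPS 2020.

[4] G. Hiranandani, J. Mathur, H. Narasimhan, O. Koyejo. Quadratic metric elicitation for fairness and beyond. UAI 2022.

[5] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911.

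[6] H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, M. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. NeurIPS 2023.

[7] L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.

[8] I. Zilberstein, I. Anagnostides, Z. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620.

[9] X. Tao, C. Zhang, H. Wang, Y. Zhang, T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.

[10] J. Wei, J. Liu, H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418.

[11] O. Toubia, J. Hauser, D. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. Journal of Marketing Research, 2004.

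[12] I. Lobel, R. Paes Leme, A. Vladu. Multidimensional binary search for contextual decision-making. Operations Research, 2018.

[13] C. Boutilier, R. Patrascu, P. Poupart, D. Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. Artificial Intelligence, 2006.

[14] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. Journal of Computer and System Sciences, 2008.

[15] P. Fishburn. Nontransitive measurable utility. Journal of Mathematical Economics, 1982.

[16] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

[17] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics, 1960.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Second edition, Cambridge University Press, 2014.

## Appendix A: Proofs

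We use three standard facts about a convex body $H\subset\mathbb R^n$ with centroid $f$ and a nonzero linear functional $\ell$.

- **(F1)** The set $H\cap\{\ell\le\ell(f)\}$ has at most a fraction $1-1/e$ of the volume of $H$ [17].
- **(F2)** $\max_H\ell-\ell(f)\le n\,(\ell(f)-\min_H\ell)$ (Minkowski; see [18]).
- **(F3)** If the interval $\ell(H)$ has length $W$, then the part of $H$ where $\ell$ lies in an interval of length $s$ has at most a fraction $ns/W$ of the volume.

To see (F3), normalize $\ell$ and let $\sigma$ be the largest volume of a section $H\cap\{\ell=t\}$. The slab has volume at most $s\sigma$. The two cones joining the largest section to a minimizer and a maximizer of $\ell$ have total volume $W\sigma/n$.

### Proof of Proposition 1

For classifiers $h,h'$ with confusion matrices $x,x'$,

$$\langle\mathbf m_\theta,x-x'\rangle=\mathbb E\big[(h-h')\,(\eta\cos\theta-(1-\eta)\sin\theta)\big].$$

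Maximizing over $h,h'$ shows that the expectation in the statement is the support function of $\mathcal D$ at $\mathbf m_\theta$. For a compact convex set symmetric about the origin, the minima of the support function and of the radial function both equal the radius of the largest centered disc in the set. This proves the first two claims.

If $w=0$, then $(\cos\theta+\sin\theta)\eta=\sin\theta$ almost surely for some $\theta$. This forces $\cos\theta+\sin\theta\ne0$, so $\eta$ is constant. ∎

### Proof of Lemma 1

The pairs $(P,Q)\in\mathcal F^2$ with $1\le Q\le\kappa$ and $0\le P\le Q$ form a compact set. On it, $(P,Q)\mapsto P/Q$ is continuous in the uniform norm. The sets $\Phi$ and $V$ are closed subsets of the image, so they are compact.

Members of $\epsilon\Phi$ belong to $\Phi$ and have all gaps at most $\epsilon$, so they lie in $V$. The metric $(\epsilon/\bar\epsilon)\phi^*$ lies in $V$ by (2). The function $A$ is the maximum of a jointly continuous function over a compact set, so it is continuous. It is nonnegative because $0\in V$. ∎

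### Proof of Lemma 2

To each representation $\phi=P/Q$ as in Definition 1, associate the function

$$S(x,y)=P(x)Q(y)-P(y)Q(x)=Q(x)Q(y)\,\phi[x,y].\tag{5}$$

These functions span a space $\mathcal S$ of dimension $M\le\binom d2$, and

$$|\phi[x,y]|\le|S(x,y)|\le\kappa^2|\phi[x,y]|.$$

The functions $S$ arising from members of $V$ form a compact set. Let $n\le M$ be the dimension of its span. If $n=0$, then $A=0$ and $f=0$ is a center. Otherwise choose $S_1,\dots,S_n$ in this set with the largest absolute determinant in a fixed basis of the span. By Cramer's rule, every $S$ in the set is a combination of them with coefficients in $[-1,1]$.

Let $\phi_1,\dots,\phi_n\in V$ be the corresponding metrics, and put $f=\sum_i\phi_i$. Suppose $f(x)\le f(y)$, so that $\sum_i\phi_i[x,y]\le0$. For every $\phi\in V$,

$$\phi[x,y]\le\sum_i|S_i(x,y)|\le\kappa^2\sum_i|\phi_i[x,y]|\le2\kappa^2\sum_i\max\{\phi_i[y,x],0\}\le d^2\kappa^2A(y,x).$$

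Now let $\kappa=1$, so that $V\subset\mathcal F$, and let $f$ be the centroid of $\operatorname{conv}V$. Apply (F2) to $\ell(\phi)=\phi[x,y]$. If $\ell(f)\le0$, then

$$A(x,y)\le(d+1)\ell(f)+dA(y,x)\le dA(y,x).\qquad∎$$

### Proof of Lemma 3

Since $A$ only decreases, the tests passed in steps 2 and 4 of the last round remain valid. Let $\phi\in V$ and $f(x)\le f(y)$. By the intermediate value theorem, there is $x'\in[a,b]$ with $f(x')=f(x)$, and then $y'\in[x',b]$ with $f(y')=f(y)$.

Step 2 gives $\phi[x,x']<\Delta$ and $\phi[y',y]<\Delta$. Quasiconcavity and step 4 give

$$\phi(y')\ge\min\{\phi(x'),\phi(b)\}>\phi(x')-\Delta.$$

Adding the three bounds yields $\phi[x,y]<3\Delta=L\epsilon$. ∎

### Proof of Lemma 4

Take a contested pair $(x_0,y)$, labeled so that $A(x_0,y)\le A(y,x_0)$. Choose $\phi\in V$ with $\phi[x_0,y]\ge\epsilon'$, and let $x$ maximize $\phi$. By quasiconcavity, $A(z,y)\ge\phi[z,y]\ge\epsilon'$ for all $z$ on the segment from $x_0$ to $x$.

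If $A(z,y)=A(y,z)$ at such a point, then $(z,y)$ would be balanced. There is no balanced pair in step 2, so continuity gives $A(x,y)<A(y,x)$. Thus $(x,y)$ is contested. It is not balanced, so

$$A(y,x)>L\,A(x,y)>L\epsilon.$$

By (3), $f(y)>f(x)$. Hence $(\phi,x,y)$ is a peak triple. Peak triples form a closed subset of the compact set $V\times\mathcal C^2$, so the maximum of $f(x)$ over them is attained. ∎

### Proof of Theorem 1

(i) The true gap in the query at $\theta$ is $\rho(\theta)\sin(\theta^*-\theta)$. By (2), modulo $2\pi$,

$$\theta^*-\theta\in\begin{cases}[-\alpha(\theta),\ \pi+\alpha(\theta)]&\text{if the first point wins,}\\ [-\pi-\alpha(\theta),\ \alpha(\theta)]&\text{otherwise.}\end{cases}$$

The function $\alpha(\cdot)$ has period $\pi$. So after the first query, some real representative of $\theta^*$ satisfies

$$\theta_a-\alpha(\theta_a)\le\theta^*\le\theta_b+\alpha(\theta_b).\tag{6}$$

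Suppose (6) holds before a later query at the midpoint $\theta$. Since $\alpha<\pi/4$, we have $|\theta^*-\theta|\le\pi/2+\alpha<\pi-\alpha$. A win for the first point therefore implies $\theta^*\ge\theta-\alpha(\theta)$, and a loss implies $\theta^*\le\theta+\alpha(\theta)$. So (6) persists. The final interval has length $2\pi2^{-T}$, which gives the bound.

(ii) Let $\mathbf m$ be either of $\mathbf m_{\theta\pm\beta}$. We claim that every $v\in\mathcal D$ with $\langle\mathbf m,v\rangle\ge\epsilon_\Omega$ has $\langle\mathbf m_\theta,v\rangle>0$.

Suppose instead that $\langle\mathbf m_\theta,v\rangle\le0$. The vector $v'=w\mathbf m$ lies in $\mathcal D$, and it has $\langle\mathbf m,v'\rangle=w\ge\epsilon_\Omega$ and $\langle\mathbf m_\theta,v'\rangle=w\cos\beta>0$. So some convex combination $v''$ of $v$ and $v'$ is orthogonal to $\mathbf m_\theta$. Then

$$\epsilon_\Omega\le\langle\mathbf m,v''\rangle\le\rho(\theta)\sin\beta<\epsilon_\Omega,$$

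a contradiction.

By the claim, a noiseless oracle for $\mathbf m_\theta$ is a valid noisy oracle for both $\mathbf m_{\theta+\beta}$ and $\mathbf m_{\theta-\beta}$. The angles from any output to these two vectors sum to at least $2\beta$. Taking expectations proves the first statement.

A deterministic algorithm with $T$ queries has at most $2^T$ possible outputs. Some unit vector is at angle at least $\pi2^{-T}$ from all of them. ∎

### Proof of Remark 1

For an event $E$ determined by $X$, let $v_E\in\mathcal D$ be the confusion matrix of the classifier $\mathbb 1_E$ minus that of the constant classifier 0. For $\theta\in[0,\frac\pi2]$,

$$\langle\mathbf m_\theta,v_E\rangle=(\cos\theta+\sin\theta)\,\mathbb E[(\eta-\delta_\theta)\mathbb 1_E].$$

Put $\nu=\sqrt{2k_1\epsilon_\Omega}/k_0$ and $E_\pm=\{0\le\pm(\eta-\delta_{\theta^*})\le\nu\}$. The assumption gives

$$\mathbb E\big[|\eta-\delta_{\theta^*}|\mathbb 1_{E_\pm}\big]\ge\int_0^{k_0\nu/k_1}(k_0\nu-k_1u)\,du=\epsilon_\Omega.$$

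So both $v_{E_+}$ and $-v_{E_-}$ have inner product at least $\epsilon_\Omega$ with $\mathbf m^*$.

Suppose $|\theta-\theta^*|\ge2\nu$. Since $d\delta_\theta/d\theta\ge\frac12$, the function $\eta-\delta_\theta$ does not change sign on $E_+\cup E_-$. Hence some convex combination of $v_{E_+}$ and $-v_{E_-}$ is orthogonal to $\mathbf m_\theta$. It equals $tv_\theta$ for some $|t|\le1$. So $|\langle\mathbf m^*,v_\theta\rangle|\ge\epsilon_\Omega$, and the query at $\theta$ is answered correctly.

It follows that $\theta^*\in[\theta_a-2\nu,\theta_b+2\nu]$ throughout the run. The final error is at most $\frac\pi42^{-T}+2\nu$. ∎

### Proof of Lemma 5

Fix representations $\phi_t=P_t/Q_t$, with associated functions $S_t\in\mathcal S$ as in (5). The uniform-norm ball of radius $\kappa$ in $\mathcal F$ is covered by at most $(1+20\kappa/\gamma)^d\le(21\kappa/\gamma)^d$ balls of radius $\gamma/10$. A subsequence of a ladder is a ladder. It therefore suffices to bound the length $T\ge1$ of a finite ladder whose denominators all lie in one of these small balls. For such a ladder,

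$$0<\frac{Q_s(x)Q_s(y)}{Q_t(x)Q_t(y)}\le(1+\gamma/5)^2\le1+\gamma/2\quad\text{for all }s,t,x,y.\tag{7}$$

Let $\mathcal B$ be the unit ball of $\mathcal S$ in the uniform norm. Define

$$H_t=\operatorname{conv}\big(\epsilon\mathcal B\cup\{S_s:s\ge t\}\big),\qquad\ell_t(S)=\frac{S(x_t,y_t)}{Q_t(x_t)Q_t(y_t)}.$$

Then $\ell_t(S_t)=a_t$, and $|\ell_t|\le\epsilon$ on $\epsilon\mathcal B$. By (7) and the ladder inequalities, on $H_{t+1}$ we have

$$-\tfrac32La_t\le\ell_t\le(1+\gamma/2)\epsilon\le(1-\gamma/4)a_t.$$

Put $\sigma=\gamma/(11L)$. The set $(1-\sigma)S_t+\sigma H_{t+1}$ lies in $H_t$. On this set,

$$\ell_t\ge\big(1-\tfrac52L\sigma\big)a_t>(1-\gamma/4)a_t,$$

so it is disjoint from $H_{t+1}$. Therefore $\operatorname{vol}H_t\ge(1+\sigma^M)\operatorname{vol}H_{t+1}$.

Finally, $H_{T+1}=\epsilon\mathcal B$ and $H_1\subseteq\kappa^2\mathcal B$. Hence $(1+\sigma^M)^T\le(\kappa^2/\epsilon)^M$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, we get $T\le2M\sigma^{-M}\ln(\kappa^2/\epsilon)$. The lemma follows from $M\le d^2/2$. ∎

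### The queries of Algorithm 2

Call a query of Algorithm 2 *closing* if it is followed by a return to step 1. Call the others *inner*. These are the queries in step 5 that $b$ wins. The following lemma and the counts based on it apply to every finite initial part of a run, so they also prove termination.

**Lemma 6.** *(a) Let a closing query have winner $u$ and loser $v$. Let $f$ be the center of its round, and let $A_0$ be the function $A$ at the start of that round. Then $f(u)\le f(v)$ and $\max\{A_0(u,v),A_0(v,u)\}\ge\Delta$.*

*(b) List the inner queries of all rounds in order as $(x_t,b_t)$. For each, choose $\phi_t$ that lies in $V$ just before the query and has $\phi_t[x_t,b_t]\ge\Delta$. Then $|\phi_s[x_t,b_t]|\le\epsilon$ for all $s>t$.*

*Proof.* (a) In step 2 the two points have the same value of $f$. In step 5 the loser maximizes $f$. In both cases $A\ge\Delta$ on the queried pair, and $A\le A_0$.

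(b) Since $b_t$ won, $\phi_s[x_t,b_t]\le\epsilon$. For the lower bound, note that $A$ only decreases, so within a round the successive points queried in step 5 move away from $b$.

If $s$ is in the same round as $t$, then $x_t$ lies between $x_s$ and $b_t$, and $\phi_s(x_s)\ge\phi_s(b_t)$. Quasiconcavity gives $\phi_s(x_t)\ge\phi_s(b_t)$.

If $s$ is in a later round, then the round of $t$ closed when some point $x'$ beat $b_t$, and $x_t$ lies between $x'$ and $b_t$. The metric $\phi_s$ is consistent with that answer, so $\phi_s(x')\ge\phi_s(b_t)-\epsilon$. Quasiconcavity gives $\phi_s(x_t)\ge\phi_s(b_t)-\epsilon$. ∎

### Proof of Theorem 2

*Number of queries.* We divide the queries into four classes and attach an $L$-ladder to each. Within a class, queries are indexed in order of time.

1. *Closing queries of Algorithm 2.* By Lemma 6(a) and Definition 4, $A_0(u,v)\le KA_0(v,u)$. Hence $A_0(v,u)\ge\Delta/K=6\epsilon\ge\epsilon'$. Attach the triple $(\phi,v,u)$, where $\phi$ attains $A_0(v,u)$. Every metric $\phi'$ that is still consistent after the query satisfies $-K\phi[v,u]\le\phi'[v,u]\le\epsilon$. So these triples form a ladder.

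2. *Inner queries of Algorithm 2.* The triples $(\phi_t,x_t,b_t)$ of Lemma 6(b) form a ladder.

3. *Queries of Algorithm 3 made in step 1, or made in step 2 and won by $x$.* Let $u$ be the winner and $v$ the loser. Just before the query, $A(v,u)\ge\epsilon'$ and $A(u,v)\le LA(v,u)$. In step 1 this is the definition of a balanced pair. In step 2 it holds because the pair is contested and (3) gives $A(u,v)\le L\epsilon$. As in class 1, the triples $(\phi,v,u)$ with $\phi$ attaining $A(v,u)$ form a ladder.

4. *Queries of Algorithm 3 made in step 2 and won by $y$.* Use the chosen peak triples $(\phi_t,x_t,y_t)$, for which $a_t\ge\epsilon'$. Let $s>t$. Consistency gives $\phi_s[x_t,y_t]\le\epsilon$. The set of peak triples only shrinks over time, so the selection rule gives $f(x_s)\le f(x_t)$. By (3), and because $x_s$ maximizes $\phi_s$,
$$\phi_s(x_t)\ge\phi_s(x_s)-L\epsilon\ge\phi_s(y_t)-L\epsilon.$$
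Hence $\phi_s[x_t,y_t]\ge-La_t$.

The total is at most four times the bound of Lemma 5 with $L=18d^2\kappa^2$. This is $(2d\kappa/\gamma)^{O(d^2)}\log\frac1\epsilon$.

*Accuracy.* The metric $\phi=(\epsilon/\bar\epsilon)\phi^*$ lies in the final $V$ by Lemma 1. If $\phi[x,z]\ge\epsilon'$, then $r(x,z)=0$, so $\psi(x,z)=1$ and $\psi(z,x)=0$. This is the second statement of the theorem.

Now suppose $\phi^*[x,y]\ge2(1+\gamma)\bar\epsilon$, that is, $\phi[x,y]\ge2\epsilon'$. Every $z$ satisfies $\phi[x,z]\ge\epsilon'$ or $\phi[z,y]\ge\epsilon'$. So $\psi(x,z)=1$ or $\psi(y,z)=0$, and in either case $\psi(x,z)\ge\psi(y,z)$.

At $z=y$ the two sides are $1$ and $\frac12$. By continuity the inequality is strict on a neighborhood of $y$ in $\mathcal C$, which has positive $\mu$-measure. Hence $\hat\phi(x)>\hat\phi(y)$. This proves the bound on the ranking error. ∎

### Proof of Theorem 3

Lemma 3 with $K=d$, applied to $(\epsilon/\bar\epsilon)\phi^*\in V$, gives $\operatorname{err}(f)\le18d\bar\epsilon$. The output is the centroid of a convex subset of $\operatorname{conv}\Phi$, so it lies in $\operatorname{conv}\Phi$.

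To count queries, work in the span of $\Phi$, of dimension $n\le d$. If $n=0$, no query is made. Otherwise $\operatorname{conv}\Phi$ is a convex body in this span, because $0\in\Phi$. Each of the bodies $H$ and $G_t$ below lies between $\epsilon\operatorname{conv}\Phi$ and $\operatorname{conv}\Phi$, whose volumes differ by the factor $\epsilon^{-n}$.

Consider a closing query with winner $u$ and loser $v$. Let $H=\operatorname{conv}V$ at the start of its round, and let $\ell(\phi)=\phi[v,u]$. By Lemma 6(a) and $0\in H$, we have $\ell(f)\ge0$, and $\ell(H)$ has length at least $6d\epsilon$. The next round starts with a hull contained in

$$H\cap\{\ell\le\epsilon\}\subseteq\big(H\cap\{\ell\le\ell(f)\}\big)\cup\big(H\cap\{0\le\ell\le\epsilon\}\big).$$

By (F1) and (F3), this set has at most a fraction $1-\frac1e+\frac16<\frac45$ of the volume of $H$. So there are at most $n\ln(1/\epsilon)/\ln(5/4)$ closing queries.

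For the inner queries, use the notation of Lemma 6(b) and put $G_t=\operatorname{conv}(\epsilon\Phi\cup\{\phi_s:s\ge t\})$. The functional $\phi\mapsto\phi[x_t,b_t]$ takes values in $[-\epsilon,\epsilon]$ on $G_{t+1}$. Its range on $G_t$ has length at least $6d\epsilon$. By (F3), $\operatorname{vol}G_{t+1}\le\frac13\operatorname{vol}G_t$. So there are at most $n\ln(1/\epsilon)/\ln3$ inner queries.

The claim follows from $1/\ln(5/4)+1/\ln3<6$. ∎

### Proof of Corollary 1

Let $R$ be the range of $\phi_0$, and suppose $\phi_0(x)\le\phi_0(y)$. By Lemma 1 it suffices to show that $A(x,y)\le(1+2\kappa^2)\epsilon'$. This is immediate if $R\le\kappa\epsilon'$, since $A\le R$.

Otherwise put $s=\kappa\epsilon'/R<1$. Let $a$ minimize $\phi_0$ and let $b$ maximize it. Set $x'=(1-s)x+sa$ and $y'=(1-s)y+sb$. For any $\phi=P/Q$ in the family, $P$ and $Q$ are affine, so

$$\phi(x')=(1-t)\phi(x)+t\phi(a),\qquad t=sQ(a)/Q(x')\in[s/\kappa,\ s\kappa].$$

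The same holds for $y'$. Applying this to $\phi_0$ gives

$$\phi_0[y',x']\ge\phi_0[y,x]+\frac s\kappa\big(R-\phi_0[y,x]\big)\ge\frac{sR}\kappa=\epsilon'.$$

No pair is contested, so $A(x',y')<\epsilon'$. Every $\phi\in V$ has range at most $R$, so $|\phi[x,x']|$ and $|\phi[y',y]|$ are at most $s\kappa R=\kappa^2\epsilon'$. Adding the three bounds finishes the proof. ∎

### Proof of Corollary 2

The family is convex and has $d=\binom{q+2}2$. So Theorem 3 gives the query count and a quadratic $f$ with $\operatorname{err}(f)\le\delta:=18d\bar\epsilon$. Take $\delta$ smaller than the range of $\phi^*$. Then $f$ is not constant, and we rescale it so that its linear and quadratic coefficients have unit norm. This does not change its ranking error.

Let $\mathcal C$ contain a ball of radius $2\varrho$, and let $U$ be the concentric ball of radius $\varrho$. Every quadratic $g$ satisfies $g[x+v,x-v]=2\langle\nabla g(x),v\rangle$. So for $x\in U$ and $v\perp\nabla f(x)$ with $\|v\|=\varrho$, we have $f(x+v)=f(x-v)$, and therefore $|\langle\nabla\phi^*(x),v\rangle|\le\delta/2$. It follows that, uniformly on $U$,

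$$\|\nabla f(x)\wedge\nabla\phi^*(x)\|\le\|\nabla f(x)\|\,\frac\delta{2\varrho}=O(\delta).\tag{8}$$

We claim that the linear map $g\mapsto(\nabla g\wedge\nabla\phi^*)|_U$, defined on quadratics modulo constants, has kernel $\mathbb R\phi^*$. Write $\nabla\phi^*(x)=F(x,1)$ and $\nabla g(x)=G(x,1)$, where $F,G:\mathbb R^{q+1}\to\mathbb R^q$ are linear. By hypothesis, $F$ has rank at least 2.

If $g$ is in the kernel, then the homogeneous polynomial $Gz\wedge Fz$ vanishes on an open cone, hence everywhere. So $Gz=\lambda(z)Fz$ whenever $Fz\ne0$. If $Fz$ and $Fz'$ are independent, evaluating at $z+z'$ gives $\lambda(z)=\lambda(z')$. If they are nonzero and dependent, compare both with a third vector whose image is independent of them. Thus $\lambda$ is constant, and $G=\lambda F$ by continuity. This proves the claim.

A linear map on a finite-dimensional space is bounded below on the orthogonal complement of its kernel. So (8) places $c(f)$ within $O(\delta)$ of $c(\phi^*)$ or of $-c(\phi^*)$. In the second case, for small $\delta$, $f$ would rank a maximizer of $\phi^*$ below a minimizer. This contradicts $\operatorname{err}(f)\le\delta$. ∎

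### Proof of Proposition 2

A point $c\in\mathcal C$ is *exposed* if some affine function is nonnegative on $\mathcal C$ and vanishes there only at $c$. By compactness, the sublevel sets of such a function shrink to $c$. A compact convex set is the closed convex hull of its exposed points (Straszewicz; see [18]).

(i) Since $w>0$, the set $\mathcal C$ has nonempty interior, so it has three exposed points $c_1,c_2,c_3$. Scale their affine functions $g_i$ so that the sets $U_i=\{x\in\mathcal C:g_i(x)<1\}$ are disjoint. Put $u_i=\max\{1-g_i,0\}$. Let $\Phi$ consist of the quasiconcave $[0,1]$-valued functions in the span of $1,u_1,u_2,u_3$. With indices modulo 3, define

$$\phi_i=s\,(1+u_i-u_{i+1}).$$

The set $\{u_i-u_{i+1}\ge t\}$ equals $\{g_i\le1-t\}$ for $t>0$, and equals $\{g_{i+1}\ge1+t\}$ for $t\le0$. These sets are convex, so $\phi_i\in\Phi$.

A gap $\phi_i[x,y]>s$ requires $x\in U_i$ and $y\in U_{i+1}$. So any oracle under which points of $U_i$ beat points of $U_{i+1}$, for each $i$, is valid for all three metrics. Every output $\hat\phi$ has $\hat\phi(c_i)\le\hat\phi(c_{i+1})$ for some $i$, while $\phi_i[c_i,c_{i+1}]=2s$. For at least one $i$, this event has probability at least $\frac13$.

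(ii) Let $\mathcal C$ lie between balls of radii $\varrho$ and $R$ about a point $x_0$. For a unit vector $u$, put $\phi_u(x)=\frac12+\langle u,x-x_0\rangle/(2R)$. Given $u\ne u'$, let $e=(u-u')/\|u-u'\|$. On the pair $x_0\pm\varrho e$, the metrics $\phi_u$ and $\phi_{u'}$ have gaps of opposite signs, each of size $\varrho\|u-u'\|/(2R)$.

So no output has error at most $\delta$ for both metrics when $\|u-u'\|>2R\delta/\varrho$. The unit sphere contains $\Omega_{\mathcal C}(\delta^{-(q-1)})$ points with this separation. An algorithm with $T$ queries has at most $2^T$ outputs.

(iii) The metric $t=TP/\zeta$ takes every value in $[0,1]$ on $\mathcal C$. Run a $T$-query algorithm against its noiseless oracle, and put $h=1/(4(T+1))$. Among $T+1$ disjoint open subintervals of $[0,1]$ of length $4h$, there is one that does not contain both $t$-values of any query. Let $t_0$ be its midpoint, and put

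$$\phi=\tfrac12+\tfrac14\,p(t-t_0),\qquad p(u)=u^3-h^2u.$$

We have $p(u)-p(v)=(u-v)(u^2+uv+v^2-h^2)$. The last factor is positive when $\max\{|u|,|v|\}\ge2h$. So $\phi$ produces the same answers as $t$.

The two metrics disagree on points with $t=t_0\pm h/2$, where their gaps have sizes $3h^3/16$ and $h$. Hence the error is at least $3h^3/16$ for one of them.

(iv) By strict convexity, every boundary point is exposed. Take $2T+2$ such points $c_j$, with affine functions $g_j$, and put $\phi_j=1/(1+\Lambda g_j)$. For large $\Lambda$, the sets $\{\phi_j\ge\epsilon_\Omega\}$ are disjoint. Let $\kappa$ be an upper bound on all the denominators.

Let the first point win every query. The at most $2T$ queried points miss two of these sets, say those with indices $j$ and $k$. The answers are then valid for both $\phi_j$ and $\phi_k$. Since $\phi_j[c_j,c_k]$ and $\phi_k[c_k,c_j]$ both exceed $1-\epsilon_\Omega$, so does the error for one of the two metrics. ∎
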